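\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\gI}{g^{\mathrm I}}
\newcommand{\gs}{g^{\mathrm s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bx}{box}
\DeclareMathOperator{\dist}{dist}

\title{Sharp sample sizes for Gradient Sampling, and a one-sample method based on Ideal directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many gradients the Gradient Sampling (GS) method and its variant with Ideal directions (GSI) must sample per iteration in $\R^n$. The existing analyses use $n+1$ samples for GS and up to $4n$ for GSI. We first show that GSI, as originally stated, can have nonstationary cluster points for every sample size. After a simple safeguard is added, $2n$ samples give almost sure convergence. If the quadratic subproblem is also solved on a prescribed infinite set of iterations, however sparse, then $n$ samples suffice. This includes GS itself. Neither $2n$ nor $n$ can be lowered. With an arbitrary number $m$ of samples, the cluster points of GS on an $L$-Lipschitz function are $O(L/\sqrt m)$-stationary in every dimension, and this order is optimal. Finally, when the Ideal direction is computed in a random orthonormal frame, one sample per iteration makes every cluster point Clarke stationary, with no quadratic subproblem and no stored gradients.
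\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{P}
\min f(x)\quad\text{s.t.}\quad x\in\R^n,
\end{equation}
where $f:\R^n\to\R$ is locally Lipschitz. The steepest descent method with a line search can converge to a nonstationary point of \eqref{P}, even for simple convex objectives \cite{AO}.

The Gradient Sampling (GS) method of Burke, Lewis and Overton \cite{BLO} avoids this failure. It samples $m$ gradients within a radius $\varepsilon_k$ of the iterate $x_k$ and combines them with $\nabla f(x_k)$ by solving a quadratic problem (QP). The radius and a tolerance $\nu_k$ are reduced whenever the combination is short. For $m\ge n+1$, and for $f$ continuously differentiable on an open set of full measure, Kiwiel \cite{Kiwiel} established the following conclusion (see also \cite[Theorem 3.1]{survey}).
\begin{quote}
(C) With probability 1, either $f(x_k)\to-\infty$, or $\nu_k\downarrow0$, $\varepsilon_k\downarrow0$ and every cluster point of $\{x_k\}$ is Clarke stationary.
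\end{quote}
The theory has since been extended to directionally Lipschitz \cite{BL}, subsmooth \cite{BCM} and noisy \cite{BCZ} objectives.

The survey \cite{survey} identifies the $n+1$ gradients and the QP as the main weakness of the method. In the work of Curtis and Que \cite{CQ}, and of Curtis and Li \cite{CL}, few new gradients are needed per iteration, but the sample set must be allowed to grow to at least $n+1$ points. Zhang et al.\ \cite{Zhang} and Davis et al.\ \cite{Davis} obtained dimension-free complexity bounds for different algorithms, which carry an aggregated gradient and use it to choose the next sample. Maleknia and Shamsi \cite{MS} proposed the GSI method, which skips the QP whenever a coordinatewise substitute, the Ideal direction, is available. Their main theorem \cite[Theorem 5.1]{MS} asserts (C). Its proof requires a sample size between $2n$ and $4n$, depending on the limit point.

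To our knowledge, it was not known how many samples either method needs, or what can be guaranteed with fewer. We answer both questions. The results for $n\ge2$ are as follows.
\begin{enumerate}
\item Conclusion (C) is false for GSI as stated in \cite{MS}, for every $m$ (Theorem~\ref{ex1}). With one additional comparison of norms, it holds for $m\ge2n$. If, in addition, the QP is solved on a prescribed infinite set of iterations, it holds for $m\ge n$. In particular, it holds for GS with $m=n$ (Theorem~\ref{main}).
\item With $2n-1$ and $n-1$ samples, respectively, the iterates can converge to a nonstationary point with probability 1 (Theorem~\ref{ex2}).
\item For every $m\ge1$, the cluster points of GS are $O(L/\sqrt m)$-stationary, independently of $n$ (Corollary~\ref{cor}). This order is attained on convex piecewise linear functions (Theorem~\ref{ex3}).
\item The Ideal direction in a random frame needs only $m=1$, and no QP, for all cluster points to be stationary (Theorem~\ref{one}).
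\end{enumerate}

Section~\ref{s2} collects notation and standard facts, and Sect.~\ref{s3} recalls the two methods. In Sect.~\ref{s4} we study how many gradients determine a good direction. The algorithms and their convergence analysis are given in Sect.~\ref{s5}. The counterexamples are in Sect.~\ref{s6}, and Sect.~\ref{s7} contains concluding remarks.

\section{Preliminaries}\label{s2}

We write $B(x,\varepsilon)$ for the closed Euclidean ball, $e_1,\dots,e_n$ for the standard basis, $\one=(1,\dots,1)$ and $\N_0=\{0,1,\dots\}$. The Clarke subdifferential is $\partial f$, and $x$ is \emph{stationary} if $0\in\partial f(x)$. Put
\[
\partial_\varepsilon f(x):=\cl\co\partial f(B(x,\varepsilon)),\qquad L(x):=\max\{\|\xi\|:\xi\in\partial f(x)\}.
\]
We use the following facts. The first three are in \cite[Chapter 2]{Clarke}, and the last is \cite[Theorem 4.3.4]{Durrett}.
\begin{itemize}
\item[(F1)] The gradient exists almost everywhere, and $\nabla f(x)\in\partial f(x)$ wherever it exists. For any null set $Z$, the set $\partial f(x)$ is the convex hull of the limits of $\nabla f(y_j)$ with $y_j\to x$ and $y_j\notin Z$.
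\item[(F2)] For any $x,y$, we have $f(y)-f(x)=\ip{\xi}{y-x}$ for some $z\in[x,y]$ and $\xi\in\partial f(z)$.
\item[(F3)] Given $x$ and $\eta>0$, we have $\partial_\varepsilon f(x)\subset\partial f(x)+B(0,\eta)$ for all small $\varepsilon$.
\item[(F4)] Let $(\mathcal F_k)$ be a filtration and $A_k\in\mathcal F_{k+1}$. Almost surely, if $\sum_k\mathbb P(A_k\mid\mathcal F_k)=\infty$, then infinitely many $A_k$ occur.
\end{itemize}
For an open ball $U$, let $S_U$ be the support of the distribution of $\nabla f(y)$, where $y$ is uniform in $U$. This set is compact and contains $\nabla f(y)$ for almost every $y\in U$. By (F1),
\begin{equation}\label{SU}
\partial f(y)\subset\co S_U\quad\text{for }y\in U,\qquad
\co S_U\subset\partial_\varepsilon f(x)\quad\text{if }U\subset B(x,\varepsilon).
\end{equation}
We write $L_U:=\max_{v\in S_U}\|v\|$, and $U'$ for the concentric open ball with half the radius.

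\section{Background on the GS and GSI methods}\label{s3}

\subsection{Search directions}

For a nonempty compact set $T\subset\R^n$, let $\bx T$ be the smallest product of closed intervals containing $T$. Define
\[
\gs(T):=\operatorname*{argmin}_{g\in\co T}\|g\|,\qquad
\gI(T):=\operatorname*{argmin}_{g\in\bx T}\|g\|.
\]
For finite $T$, the first vector is found by a QP. The second is the \emph{Ideal vector} of \cite{MS}. Its $i$-th coordinate is the point of $[\min_{v\in T}v_i,\max_{v\in T}v_i]$ nearest to zero. Both vectors depend continuously on a finite list of points, and their norms do not increase when $T$ is enlarged. The optimality conditions are
\begin{equation}\label{VI}
\ip{\gs(T)}{v}\ge\|\gs(T)\|^2\quad(v\in\co T),\qquad
\ip{\gI(T)}{v}\ge\|\gI(T)\|^2\quad(v\in\bx T).
\end{equation}
Both methods apply these formulas to the set consisting of the current and sampled gradients. GS always uses $\gs$, while GSI uses $\gI$ whenever $\|\gI\|>\nu_k$.

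\subsection{Line search}

Fix $c,\gamma\in(0,1)$. Suppose that $f$ is differentiable at $x$, that $g\ne0$, and that $\ip{g}{\nabla f(x)}\ge\|g\|^2$. A \emph{step from $x$ with $g$} is the following procedure from \cite{Kiwiel,MS}. Put $d=-g/\|g\|$ and take the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
\begin{equation}\label{armijo}
f(x+td)-f(x)<-ct\|g\|.
\end{equation}
If $f$ is differentiable at $x+td$, the new point is $x^+=x+td$. Otherwise, $x^+$ is any point of differentiability within distance $\min\{t,\varepsilon\}$ of $x+td$ that satisfies the same decrease inequality. Here $\varepsilon$ is the current sampling radius, and the choice is assumed to be measurable and independent of future samples. In both cases,
\begin{equation}\label{step}
f(x^+)-f(x)<-ct\|g\|,\qquad \|x^+-x\|\le2t.
\end{equation}

\section{Safe directions}\label{s4}

Throughout this section, $S\subset\R^n$ is nonempty and compact, and $a\in\co S$. Later, $a$ will be the gradient at the iterate and $S$ the set of gradients that can be sampled.

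\begin{definition}
A vector $g$ is a \emph{descent vector} for $S$ if $\ip gv>c\|g\|^2$ for all $v\in S$. For $\lambda>0$, it is \emph{$\lambda$-safe} for $S$ if it is a descent vector or $\|g\|<\lambda$.
\end{definition}

Since $S$ is compact, both conditions are open in $g$. By \eqref{VI}, the vectors $\gs(S)$ and $\gI(S)$ are $\lambda$-safe for every $\lambda>0$. The first lemma is the usual step size estimate of \cite{BLO,Kiwiel}.

\begin{lemma}\label{Lstep}
Let $U$ have radius $2r\le2$, let $x\in U'$, and let $g$ be a descent vector for $S_U$. Then \eqref{armijo} holds for all $t\in(0,r]$. In particular, the line search returns $t>\gamma r$.
\end{lemma}
\begin{proof}
For $t\le r$, the segment $[x,x+td]$ lies in $U$. By (F2) and \eqref{SU}, there is $\xi\in\co S_U$ with $f(x+td)-f(x)=t\ip\xi d<-ct\|g\|$. One of the trial steps lies in $(\gamma r,r]$.
\end{proof}

The next lemma makes use of the gradient $a$, which costs no sample. Its first part is a classical variant of Carath\'eodory's theorem.

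\begin{lemma}\label{Lexact}
There are sets $S_1,S_2\subset S$, each with at most $n$ points, such that for every finite $T$ with $a\in T\subset\co S$:
\begin{enumerate}
\item if $S_1\subset T$, then $\gs(T)=\gs(S)$;
\item if $S_2\subset T$, then $\gI(T)=\gI(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The point $q=\gs(S)$ lies in a simplex with affinely independent vertices in $S$. If there are at most $n$ vertices, take them as $S_1$. If $q=a$, take $S_1=\emptyset$. Otherwise, let $y$ be the last point of the simplex on the ray from $a$ through $q$. It lies in a facet, whose vertices we take as $S_1$, and $q\in[a,y]$. In every case $q\in\co T\subset\co S$, so $\gs(T)=q$.

2. Let $p=\gI(S)$. Both $p_i$ and $a_i$ lie in the $i$-th interval of $\bx S$, so $p_i$ lies between $a_i$ and an endpoint of that interval. Choose a point of $S$ attaining this endpoint, and let $S_2$ consist of the points chosen for $i=1,\dots,n$. Then $p\in\bx T\subset\bx S$, so $\gI(T)=p$.
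\end{proof}

Safety alone can be achieved with a number of points that does not depend on $n$. The greedy argument below goes back to minimum norm algorithms such as Gilbert's \cite{Gilbert}, and a similar estimate underlies \cite{Zhang,Davis}. We use it only to show that a good sample exists.

\begin{lemma}\label{Lgreedy}
Let $S\subset B(0,L)$, $\lambda>0$, $m\ge1$ and $m\ge3L^2/((1-c)\lambda)^2$. Then there are $v_1,\dots,v_m\in S$ such that both $\gs(T)$ and $\gI(T)$ are $\lambda$-safe for $S$, where $T=\{a,v_1,\dots,v_m\}$.
\end{lemma}
\begin{proof}
Both vectors have norm at most $\|a\|\le L$, so we may assume $\lambda\le L$. Then $N:=L^2/((1-c)\lambda)^2\ge1$. Start with $T=\{a,v_1\}$ for any $v_1\in S$. As long as one of the two vectors, say $g$, is not safe, add to $T$ a point $v\in S$ with $\ip gv\le c\|g\|^2$.

Let $g'$ be the vector of the same type after this addition. If $g'=0$, that type remains safe from then on. Otherwise, put $y=g/\|g\|^2$ and $y'=g'/\|g'\|^2$. The enlarged hull contains $g$ and $v$, so \eqref{VI} gives $\ip{y'-y}{y}\ge0$ and $\ip{y'-y}{v}\ge1-c$. Therefore
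\[
\frac1{\|g'\|^2}=\|y'\|^2\ge\|y\|^2+\|y'-y\|^2\ge\frac1{\|g\|^2}+\frac{(1-c)^2}{L^2}.
\]
Additions made for the other type do not increase the norm. Thus, just before the $j$-th addition for a given type,
\[
\lambda^{-2}\ge\|g\|^{-2}\ge j(1-c)^2/L^2,
\]
and so $j\le N$. The process ends with at most $1+2N\le m$ points of $S$. Repeat $v_1$ to obtain exactly $m$.
\end{proof}

The Ideal vector depends on the coordinate system. In a suitable frame, the Ideal vector of just two points equals the exact solution of the QP over all of $S$. For a unit vector $w$, let $H(w)=I-2ww^T$. For unit vectors $w_1,w_2$, define
\begin{equation}\label{rot}
\Gamma(a,b,w_1,w_2):=Q\,\gI(\{Q^Ta,Q^Tb\}),\qquad Q:=H(w_1)H(w_2).
\end{equation}
This map is continuous and can be evaluated in $O(n)$ operations. By \eqref{VI}, $\ip{\Gamma}{a}\ge\|\Gamma\|^2$.

\begin{lemma}\label{Lrot}
Let $n\ge2$ and $q:=\gs(S)\ne0$. Then there are $b\in S$ and unit vectors $w_1,w_2$ with $\Gamma(a,b,w_1,w_2)=q$.
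\end{lemma}
\begin{proof}
Let $q_1=q/\|q\|$. Choose a unit vector $q_2\perp q_1$ with $a\in\operatorname{span}\{q_1,q_2\}$ and $\ip a{q_2}\ge0$. Write $q$ as a convex combination of points of $S$ with positive weights. By \eqref{VI}, each of these points has inner product exactly $\|q\|$ with $q_1$. Since $\ip q{q_2}=0$, one of them, $b$, also satisfies $\ip b{q_2}\le0$.

Two distinct unit vectors $y,y'$ are exchanged by $H((y-y')/\|y-y'\|)$. Hence there is $w_1$ with $H(w_1)e_1=\pm q_1$. The vector $y=H(w_1)q_2$ is orthogonal to $e_1$, so there is $w_2\perp e_1$ with $H(w_2)e_2=\pm y$. The first two columns of $Q$ are then $\pm q_1$ and $\pm q_2$.

We compute the Ideal vector in this frame. Since $\ip a{q_1}\ge\ip b{q_1}=\|q\|$, the first coordinate contributes $\|q\|q_1=q$. The second contributes zero because $\ip b{q_2}\le0\le\ip a{q_2}$. The others contribute zero because the corresponding coordinates of $a$ vanish.
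\end{proof}

The last lemma turns these existence statements into probability bounds that are uniform in $a$.

\begin{lemma}\label{Lprob}
Let $A$ be compact, let $Z$ be a random vector with support $Y$, and let $O$ be an open set. Suppose that for each $a\in A$ there is $y\in Y$ with $(a,y)\in O$. Then $\inf_{a\in A}\mathbb P((a,Z)\in O)>0$.
\end{lemma}
\begin{proof}
Each such pair has open neighborhoods $V_a\ni a$ and $W_a\ni y$ with $V_a\times W_a\subset O$, and $\mathbb P(Z\in W_a)>0$. Finitely many of the sets $V_a$ cover $A$.
\end{proof}

\section{Gradient Sampling methods with few samples}\label{s5}

We add two parameters to GSI: a safeguard $\kappa\in[0,1]$, and a deterministic set $\K\subset\N_0$ of iterations at which the QP is always solved.

\begin{algo}[Safeguarded GSI]\label{A1}
Choose a point $x_0$ at which $f$ is differentiable, $m\ge1$, $\varepsilon_0,\nu_0>0$ and $\mu,\theta\in(0,1)$. For $k=0,1,\dots$:
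\begin{enumerate}
\item Sample $s_{k1},\dots,s_{km}$ independently and uniformly from $B(x_k,\varepsilon_k)$, and set
\[
T_k=\{\nabla f(x_k),\nabla f(s_{k1}),\dots,\nabla f(s_{km})\}.
\]
\item If $k\notin\K$ and $\|\gI(T_k)\|>\max\{\nu_k,\kappa\|\nabla f(x_k)\|\}$, set $g_k=\gI(T_k)$. Otherwise, set $g_k=\gs(T_k)$.
\item If $\|g_k\|\le\nu_k$, make a \emph{reduction}: $\nu_{k+1}=\theta\nu_k$, $\varepsilon_{k+1}=\mu\varepsilon_k$, $x_{k+1}=x_k$ and $t_k=0$.
\item Otherwise, keep the tolerance and the radius, and obtain $x_{k+1}$ and $t_k$ by a step from $x_k$ with $g_k$.
\end{enumerate}
\end{algo}

With probability 1 all sampled gradients exist, and we discard the null event on which they do not. The choice $\kappa=0$, $\K=\emptyset$ is the GSI method of \cite{MS} with zero stopping tolerances. The choice $\kappa=1$, $\K=\N_0$ is the GS method of \cite{Kiwiel}. Define
\[
m_*:=\begin{cases}n&\text{if $\K$ is infinite},\\ 2n&\text{if $\K$ is finite},\end{cases}
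\qquad
\mathcal J:=\begin{cases}\K&\text{if $\K$ is infinite},\\ \N_0&\text{if $\K$ is finite}.\end{cases}
\]
Let $\mathcal F_k$ be the history before the sampling in iteration $k$.

\subsection{Convergence analysis}

The sample itself decides which of the two vectors is used. Outside $\K$, we therefore look for a sample that makes both of them safe.

\begin{lemma}\label{Lio}
Fix an open ball $U$ and $\lambda>0$. Suppose that $m\ge m_*$ or $m\ge3L_U^2/((1-c)\lambda)^2$. Then the following holds with probability 1. If $x_k\in U\subset B(x_k,\varepsilon_k)$ for all large $k$, then for infinitely many $k\in\mathcal J$ we have $T_k\subset\co S_U$ and $g_k$ is $\lambda$-safe for $S_U$.
\end{lemma}
\begin{proof}
If $\K$ is infinite, let $O$ be the set of lists $(a,v_1,\dots,v_m)$ whose vector $\gs$ is $\lambda$-safe for $S_U$. If $\K$ is finite, require this of both $\gs$ and $\gI$. The set $O$ is open. By Lemma~\ref{Lexact} or Lemma~\ref{Lgreedy}, each $a\in\co S_U$ can be completed to a list in $O$ by points of $S_U$. By Lemma~\ref{Lprob}, the gradients at $m$ independent uniform points of $U$ provide such a completion with probability at least some $p>0$, independent of $a$.

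Let $A_k$ be the event that $T_k\subset\co S_U$ and the list of gradients in iteration $k$ belongs to $O$. If $x_k\in U\subset B(x_k,\varepsilon_k)$, then $\nabla f(x_k)\in\co S_U$ by \eqref{SU}, and hence
\[
\mathbb P(A_k\mid\mathcal F_k)\ge p\left(\frac{\operatorname{vol}U}{\operatorname{vol}B(0,\varepsilon_0)}\right)^m.
\]
For $k\in\mathcal J$, the event $A_k$ implies that $g_k$ is safe. Now apply (F4) along $\mathcal J$.
\end{proof}

\begin{theorem}\label{main}
Let $f$ be locally Lipschitz and $m\ge1$. With probability 1, Algorithm~\ref{A1} satisfies one of the following.
\begin{enumerate}
\item[(i)] $f(x_k)\to-\infty$.
\item[(ii)] $\nu_k\downarrow0$, $\varepsilon_k\downarrow0$, and every cluster point of the subsequence of iterates at which reductions occur is stationary. If $\kappa>0$, every cluster point of $\{x_k\}$ is stationary.
\item[(iii)] $m<m_*$, the tolerance is eventually a constant $\bar\nu$, the iterates converge to a point $\bar x$, and
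\begin{equation}\label{bound}
\bar\nu\le\frac{\sqrt3\,L(\bar x)}{(1-c)\sqrt m}.
\end{equation}
If $\K$ is infinite, $\dist(0,\partial f(\bar x))$ satisfies the same bound.
\end{enumerate}
In particular, (C) holds whenever $\kappa>0$ and $m\ge m_*$.
\end{theorem}
\begin{proof}
Outside one null event, the conclusion of Lemma~\ref{Lio} holds simultaneously for all pairs $(U,\lambda)$ that satisfy its hypothesis and have rational center, radius and $\lambda$. Fix a run outside this event for which (i) fails. The values $f(x_k)$ are nonincreasing and bounded below, so \eqref{step} gives
\begin{equation}\label{sums}
\sum_kt_k\|g_k\|<\infty,\qquad\sum_k\|x_{k+1}-x_k\|\,\|g_k\|<\infty.
\end{equation}

\emph{Case 1: there are finitely many reductions.} For large $k$ we have $\nu_k=\bar\nu$, $\varepsilon_k=\bar\varepsilon$ and $\|g_k\|>\bar\nu$. By \eqref{sums}, $t_k\to0$ and $x_k$ converges to some $\bar x$. Let $\beta$ be the right side of \eqref{bound}. Put $\lambda_*=\bar\nu$ if $\K$ is finite, and $\lambda_*=\max\{\bar\nu,\dist(0,\partial f(\bar x))\}$ otherwise.

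Suppose that (iii) fails, so that $m\ge m_*$ or $\lambda_*>\beta$. Choose a rational $\lambda\in(0,\lambda_*)$, with $\lambda>\beta$ if $m<m_*$. Take a rational ball $U$ of radius $2r$ with $\bar x\in U'$ and $r\le\min\{1,\bar\varepsilon/3\}$. By \eqref{SU}, $\co S_U\subset\partial_{3r}f(\bar x)$. Thus, by (F3), we can take $r$ so small that $(U,\lambda)$ satisfies the hypothesis of Lemma~\ref{Lio} and
\begin{equation}\label{either}
\lambda<\bar\nu,\qquad\text{or}\qquad \K\text{ is infinite and }\lambda<\dist(0,\co S_U).
\end{equation}
For large $k$ we have $x_k\in U'$, and hence $U\subset B(x_k,\bar\varepsilon)$. Lemma~\ref{Lio} gives infinitely many $k\in\mathcal J$ for which $T_k\subset\co S_U$ and $g_k$ is $\lambda$-safe. For large such $k$, \eqref{either} implies $\|g_k\|>\lambda$; in its second alternative, this is because $g_k=\gs(T_k)\in\co S_U$. So $g_k$ is a descent vector, and $t_k>\gamma r$ by Lemma~\ref{Lstep}. This contradicts $t_k\to0$. Hence (iii) holds.

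\emph{Case 2: there are infinitely many reductions.} Then $\nu_k\downarrow0$ and $\varepsilon_k\downarrow0$. We follow Kiwiel's argument \cite{Kiwiel}, which the safeguard makes applicable. Let $\bar x$ be nonstationary. By (F3), there are $r,\rho>0$ with $\dist(0,\partial_{2r}f(\bar x))\ge\rho$. If $k$ is large and $x_k\in B(\bar x,r)$, then $T_k\subset\partial_{2r}f(\bar x)$ and $\nu_k<\rho$, so no reduction occurs. This proves the first assertion of (ii).

Now let $\kappa>0$. For the same indices $k$, we have $\|\nabla f(x_k)\|\ge\rho$ and $\|\gs(T_k)\|\ge\rho$, so Step 2 gives $\|g_k\|\ge\kappa\rho$. By \eqref{sums},
\[
\sum_{k:\,x_k\in B(\bar x,r)}\|x_{k+1}-x_k\|<\infty.
\]
If $\bar x$ were a cluster point, we could choose a large $k$ with $x_k\in B(\bar x,r/2)$ such that the tail of this sum from $k$ is less than $r/2$. By induction, all later iterates would lie in $B(\bar x,r)$. No further reduction could then occur, which is a contradiction.
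\end{proof}

For example, any $\kappa>0$ together with $\K=\{1,2,4,8,\dots\}$ gives (C) with $m=n$, and only $O(\log k)$ of the first $k$ iterations belong to $\K$. For smaller samples we obtain the following dimension-free statement.

\begin{corollary}\label{cor}
Let $f$ be $L$-Lipschitz, $\kappa>0$ and $\K$ infinite, as is the case for GS. For every $m\ge1$, with probability 1, every cluster point $\bar x$ satisfies
\[
\dist(0,\partial f(\bar x))\le\frac{\sqrt3\,L}{(1-c)\sqrt m}.
\]
\end{corollary}
\begin{proof}
The existence of a cluster point excludes (i) in Theorem~\ref{main}, and both (ii) and (iii) imply the bound.
\end{proof}

\subsection{The limited line search}

The limited line search of \cite{Kiwiel,MS} tries only steps $t>\min\{1,\gamma\varepsilon_k/3\}$, and leaves $x_k$ unchanged if all of them fail. In \cite[Theorem 5.2]{MS}, it is used with $m=4n$ to reach $\|\gs(T_k)\|\le\nu_0$ in finitely many iterations. Fewer samples suffice here too, and the safeguard is not needed.

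\begin{corollary}\label{limited}
Let $f$ be bounded below, $\kappa\in[0,1]$ and $\varepsilon_0\le3$. Suppose that $m\ge m_*$, or that $f$ is $L$-Lipschitz and $m\ge3L^2/((1-c)\nu_0)^2$. Then, with probability 1, Algorithm~\ref{A1} with the limited line search reaches an iteration with $\|\gs(T_k)\|\le\nu_0$.
\end{corollary}
\begin{proof}
Put $r=\varepsilon_0/3$. The proof of Lemma~\ref{Lio} does not involve the line search. Apply it with $\lambda=\nu_0$ to all balls $U$ with radius $2r$ and rational center. On a run without reductions, each successful step lowers $f$ by at least $c\gamma r\nu_0$. So $x_k$ is eventually constant, and it lies in $U'$ for one of these balls. Almost surely on such runs, $g_k$ is then infinitely often a descent vector for $S_U$. Lemma~\ref{Lstep} gives infinitely many successful steps, which is a contradiction.
\end{proof}

\subsection{One sample in a random frame}

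The next method uses two gradients per iteration, one of them sampled. It computes its direction in $O(n)$ operations and retains nothing but the iterate.

\begin{algo}[Ideal directions in a random frame]\label{A2}
Choose $\varepsilon>0$ and a point $x_0$ at which $f$ is differentiable. For $k=0,1,\dots$:
\begin{enumerate}
\item Independently, sample $s_k$ uniformly from $B(x_k,\varepsilon)$ and $w_{k1},w_{k2}$ uniformly from the unit sphere.
\item Compute $g_k=\Gamma(\nabla f(x_k),\nabla f(s_k),w_{k1},w_{k2})$ by \eqref{rot}.
\item If $g_k=0$, set $x_{k+1}=x_k$. Otherwise, obtain $x_{k+1}$ by a step from $x_k$ with $g_k$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{one}
Let $n\ge2$, let $f$ be locally Lipschitz, and let $\varepsilon>0$ be arbitrary. With probability 1, every cluster point of Algorithm~\ref{A2} is Clarke stationary.
\end{theorem}
\begin{proof}
Fix a rational ball $U$ of radius $2r$ such that $r\le\min\{1,\varepsilon/3\}$ and $q:=\gs(S_U)\ne0$. Let $O$ be the open set of all $(a,b,w_1,w_2)$ for which $\Gamma$ is a descent vector for $S_U$ with norm greater than $\|q\|/2$. By Lemma~\ref{Lrot}, every $a\in\co S_U$ can be completed to a point of $O$ with $b\in S_U$. Lemma~\ref{Lprob} gives a lower bound $p>0$, uniform in $a$, for the probability of $O$ when the sample is uniform in $U$.

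Whenever $x_k\in U'$, we have $U\subset B(x_k,\varepsilon)$. By Lemma~\ref{Lstep} and \eqref{step}, the event
\[
f(x_{k+1})<f(x_k)-c\gamma r\|q\|/2
\]
then has conditional probability at least $p(2r/\varepsilon)^n$. By (F4), almost surely, infinitely many visits to $U'$ imply $f(x_k)\to-\infty$. This holds simultaneously for the countably many balls considered.

By (F3) and \eqref{SU}, a nonstationary cluster point $\bar x$ would lie in $U'$ for one of these balls. This is impossible, since monotonicity and continuity give $f(x_k)\ge f(\bar x)$ for all $k$.
\end{proof}

The cluster points are exactly stationary although the radius is fixed. Randomization with full support is a familiar way to obtain stationarity; see, for example, \cite{Riis,GH}. What is new here is Lemma~\ref{Lrot}, which lets the Ideal direction play this role. Unlike a purely random direction, $g_k$ satisfies $\|g_k-\nabla f(x_k)\|\le\|\nabla f(s_k)-\nabla f(x_k)\|$ in every frame, so it is close to the gradient wherever the gradient varies little.

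\section{Counterexamples}\label{s6}

Every function in this section is locally Lipschitz and continuously differentiable on an open set of full measure, as assumed in \cite{MS,survey}.

\subsection{Example 1. The safeguard cannot be omitted}

The last part of the proof of \cite[Theorem 5.1]{MS} inserts a lower bound for $\|\gs(T_k)\|$ into the second sum in \eqref{sums}. However, $g_k$ may be the Ideal vector, which can be much shorter. We show that the statement itself fails.

\begin{theorem}\label{ex1}
Let $n\ge2$, $\kappa=0$ and $\K=\emptyset$. For any $m,c,\gamma,\mu,\theta,\varepsilon_0,\nu_0$ and any $p\in(0,1)$, there are a starting point and a coercive locally Lipschitz function, smooth outside two points, for which Algorithm~\ref{A1} has a nonstationary cluster point with probability at least $1-p$.
\end{theorem}
\begin{proof}
\emph{The path.} For $j\ge0$, put $\alpha_j=2^{-j}/100$, $r_j=\alpha_j/10$ and
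\[
w_j=\sin\alpha_j\,e_1+\cos\alpha_j\,e_2,\qquad P_j=\sum_{l>j}(e_2-w_l),\qquad Q_j=P_j-e_2.
\]
Then $Q_j+w_{j+1}=P_{j+1}$ and $\|P_j\|\le\alpha_j$. The heights $h_j=\ip{P_j}{e_2}$ satisfy $0<h_j\le\alpha_j^2$, and the differences $h_j-h_{j+1}$ are positive and decreasing. For $l>j$, the first coordinates of $P_j$ and $P_l$ differ by at least $\sin\alpha_{j+1}\ge\alpha_j/4$. Thus the balls $B(P_j,r_j)$ and $B(Q_j,r_j)$ are pairwise disjoint.

Choose integers $0\le N_0<N_1<\cdots$ so large that
\[
\zeta_j:=\theta^{N_j}\nu_0<\tfrac12(h_{j+1}-h_{j+2}),\qquad
\bar\varepsilon_j:=\mu^{N_j+1}\varepsilon_0\le r_{j+1}.
\]
Choose $\rho_j\in(0,\bar\varepsilon_j)$ with $m\sum_j(\rho_j/\bar\varepsilon_j)^n\le p$.

\emph{The function.} Let $\chi:\R^n\to[0,1]$ be smooth, equal to 1 on $B(0,1/2)$ and to 0 outside $B(0,1)$. Put $C=\max\|\nabla\chi\|$, $\delta_j=\rho_j/(4C)$ and $a_j=e_1+\zeta_je_2$. Let $f_0$ be a smooth coercive function equal to $\ip{e_2}x$ on $B(0,1/4)$ and to 0 on $B(-e_2,1/4)$. Define $f=f_0+\sum_{j\ge0}(\psi_j+\phi_j)$, where
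\begin{align*}
\psi_j(x)&=\chi\Big(\frac{x-Q_j}{r_j}\Big)\Big(\frac{h_j+h_{j+1}}2-\zeta_j\ip{w_{j+1}}{x-Q_j}\Big),\\
\phi_j(x)&=\chi\Big(\frac{x-P_{j+1}}{\rho_j}\Big)\,\delta_j\tanh\frac{\ip{a_j-e_2}{x-P_{j+1}}}{\delta_j}.
\end{align*}
These terms have disjoint supports. Their gradients are uniformly bounded, since $h_j/r_j\le10\alpha_j$. So $f$ is locally Lipschitz, coercive, and smooth outside $\{0,-e_2\}$.

Near the origin, every gradient at a nonzero point has the form $e_2+s(a_j-e_2)+\xi$ with $s\in[0,1]$ and $\|\xi\|\le1/4$. Its inner product with $e_1+e_2$ exceeds $1/2$. By (F1), the origin is nonstationary. Note also that
\[
f(P_j)=h_j,\qquad f(Q_j)=\tfrac12(h_j+h_{j+1}),\qquad\nabla f(P_{j+1})=a_j.
\]

\emph{The iterates.} Start at $Q_0$. Suppose the method arrives at $Q_j$ having made at most $N_j$ reductions. Since $\|\nabla f(Q_j)\|=\zeta_j$, it makes reductions, whatever the samples are, until the tolerance is $\theta\zeta_j$ and the radius is $\bar\varepsilon_j\le r_j/2$. All sampled gradients then equal $-\zeta_jw_{j+1}$. The unit step to $P_{j+1}$ is accepted, because it lowers $f$ by $(h_j-h_{j+1})/2>\zeta_j$.

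At $P_{j+1}$, with probability at least $1-m(\rho_j/\bar\varepsilon_j)^n$, all samples miss $B(P_{j+1},\rho_j)$. Then $T_k=\{a_j,e_2\}$ and $\gI(T_k)=\zeta_je_2$, whose norm exceeds the tolerance. The unit step to $Q_{j+1}$ is accepted, because it lowers $f$ by $(h_{j+1}-h_{j+2})/2>\zeta_j$. The method has now made $N_j+1\le N_{j+1}$ reductions. By induction and a union bound, with probability at least $1-p$ it visits every $P_{j+1}$. These points converge to the origin.
\end{proof}

\subsection{Example 2. The sample sizes $n$ and $2n$ are optimal}

We first find a finite set of gradients from which no small sample produces a descent vector. Let $n\ge2$ and $M=32n/c$. Choose successively $\eta_1>\dots>\eta_n>0$ so that $\eta=(\eta_1,\dots,\eta_n)$ satisfies
\begin{equation}\label{eta}
\|\eta\|<\frac c{6n},\qquad M\sum_{l>j}\eta_l<c\,\eta_j^2\quad(j=1,\dots,n).
\end{equation}
Let $E$ consist of the $2n+1$ nonnegative vectors
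\[
a=M\one,\qquad u_i=e_i+\eta,\qquad v_i=M(\one-e_i)\qquad(i=1,\dots,n).
\]
As $T$ ranges over the subsets of $E$ containing $a$, let $\mathcal G$ collect the vectors $\gI(T)$ for which $T$ misses some $v_i$, and the vectors $\gs(T)$ for which $T$ misses some $u_i$.

\begin{lemma}\label{Lbad}
Every $g\in\mathcal G$ is nonnegative, satisfies $\eta_n\le\|g\|\le\|a\|$, and has $\ip gv<c\|g\|^2$ for some $v\in E$.
\end{lemma}
\begin{proof}
Nonnegativity and the upper bound are clear. We have $\|u_i\|\le2$, and $\ip{u_i}{u_l}\le3\|\eta\|$ for $i\ne l$. If $\|g\|\ge M/2$, then $v=u_1$ works, since $2\|g\|<c\|g\|^2$.

Let $g=\gI(T)$, with $J=\{i:v_i\notin T\}\ne\emptyset$. Then $g$ is the coordinatewise minimum of $T$, its support is $J$, and $\|g\|\ge\eta_n$. There are three possibilities.
\begin{itemize}
\item If $T$ contains no $u_i$, then $\|g\|\ge M$.
\item If $T$ contains exactly one $u_i$ and $i\in J$, then $\|g\|\ge1$, and $\ip g{u_l}\le3\|\eta\|<c$ for $l\ne i$.
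\item Otherwise, $g$ agrees with $\eta$ on $J$. By \eqref{eta}, $v=v_j$ works for $j=\min J$.
\end{itemize}

Now let $g=\gs(T)$, with $u_l\notin T$. Taking inner products with $\one$ shows that $\|g\|\ge1/\sqrt n>\eta_n$, and that $\|z\|\ge M(n-1)/\sqrt n\ge M/2$ for all $z\in\co\{a,v_1,\dots,v_n\}$. We may therefore assume that $T$ contains some $u_i$, so that $\|g\|\le2$. Write $g=(1-s)y+sz$ with $s\in[0,1]$, where $y$ is a convex combination of the $u_i$ in $T$ and $z$ is one of the remaining points of $T$. If $s>0$, then \eqref{VI} forces $\ip gz=\|g\|^2$, and nonnegativity gives $s\|z\|^2\le\ip gz\le4$. So $s\|z\|\le8/M$ in all cases, and
\[
\ip g{u_l}\le3\|\eta\|+\frac{16}M<\frac cn\le c\|g\|^2.\qedhere
\]
\end{proof}

It remains to build a function whose gradient is $a$ at every possible iterate, since any other gradient there could supply the missing vector.

\begin{theorem}\label{ex2}
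Let $n\ge2$ and $c\in(0,1)$. There are $\kappa_0,\gamma_0>0$ with the following property. For every $\gamma\in(0,\gamma_0)$ and $\nu_0>0$, there is a Lipschitz function such that Algorithm~\ref{A1}, started at $0$, almost surely makes no reduction and converges to a nonstationary point, provided that
\begin{enumerate}
\item[(a)] $m\le n-1$, with $\kappa$ and $\K$ arbitrary; or
\item[(b)] $m\le2n-1$, $0\le\kappa<\kappa_0$ and $\K=\emptyset$.
\end{enumerate}
\end{theorem}
\begin{proof}
Multiplying $f$ and $\nu_0$ by the same positive constant does not change the iterates, so we may assume $\nu_0<\eta_n$. Put $\kappa_0=\eta_n/\|a\|$.

\emph{Step 1: the possible directions.} Let $E'=E\cup\{a+Re_i:1\le i\le n\}$, where $R>0$ is chosen below. Adding points $a+Re_i$ to a set $T$ with $a\in T\subset E$ does not change its coordinatewise minimum. It does not change $g=\gs(T)$ either, because $\ip g{a+Re_i}\ge\ip ga\ge\|g\|^2$.

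Suppose that $\nabla f(x_k)=a$ and $T_k\subset E'$. We claim that $g_k\in\mathcal G$, so that no reduction occurs. Under (a), $T_k$ misses both some $u_i$ and some $v_j$. Under (b), if $T_k$ misses some $v_j$, its Ideal vector has norm at least $\eta_n>\max\{\nu_0,\kappa\|a\|\}$ and is used. If instead $T_k$ contains all the $v_j$, its Ideal vector is zero, so the QP is used, and $T_k$ misses some $u_i$. This proves the claim.

Let $d_1,\dots,d_N$ be the distinct vectors $-g/\|g\|$ with $g\in\mathcal G$, and extend the list by $d_{j+N}=d_j$. Put
\[
\sigma(z)=\max_{v\in E'}\ip vz,\qquad H=3\|a\|.
\]
By Lemma~\ref{Lbad},
\begin{equation}\label{margin}
\sigma(d_i)>-c\|g\|\qquad\text{whenever }g\in\mathcal G\text{ and }d_i=-g/\|g\|.
\end{equation}
The $d_i$ are nonpositive unit vectors. Hence $-d_j$ has a positive coordinate, and so does $d_i-d_j$ when $d_i\ne d_j$. Moreover, $\sigma(z)\ge-\|a\|\|z\|+R\max\{0,z_1,\dots,z_n\}$. We can therefore fix $R$ so large that, for $s=\pm1$,
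\begin{equation}\label{gap}
sH+\sigma(sd_j)\ge1,\qquad
sH+\sigma(d_i+sd_j)\ge1\quad\text{unless $s=-1$ and $d_i=d_j$}.
\end{equation}
The exception concerns only the second inequality.

\emph{Step 2: the function.} Let $\gamma\le1/2$. For $p$ in the countable compact space $\mathcal P=(\N_0\cup\{\infty\})^N$, define
\[
I(p)=\{i+Nl:1\le i\le N,\ 0\le l<p_i\},\qquad \ell(p)=N(1+\max_ip_i),
\]
\[
X_p=\sum_{j\in I(p)}\gamma^jd_j,\qquad F_p=-H\sum_{j\in I(p)}\gamma^j,\qquad\delta_p=\gamma^{\ell(p)+1},
\]
with $\gamma^\infty=0$. The quantities $X_p,F_p,\delta_p$ are continuous in $p$. The number $p_i$ will count the steps made in the direction $d_i$. Set
\[
\varphi_p(x)=F_p+\max\{\ip a{x-X_p},\ \sigma(x-X_p)-\delta_p\},\qquad f=\min_{p\in\mathcal P}\varphi_p.
\]
The functions $\varphi_p$ have a common Lipschitz constant, so $f$ is Lipschitz.

The constant terms of the affine pieces of all the $\varphi_p$ form a countable compact set $D\subset\R$. The closed sets $Y_v=\{x:f(x)-\ip vx\in D\}$, $v\in E'$, cover $\R^n$. For $v\ne v'$, the intersection $Y_v\cap Y_{v'}$ lies in countably many hyperplanes. The union of these intersections is thus closed and null. A point outside it has a ball around it contained in a single $Y_v$. On this ball the continuous function $f-\ip v\cdot$ takes countably many values, so it is constant. Hence $f$ is locally affine, with gradient in $E'$, on an open set of full measure. Since $0\notin\co E'$, (F1) shows that $f$ has no stationary point.

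\emph{Step 3: the function near $X_p$.} Below, $C$ denotes constants depending only on $n$ and $c$. Let $p\in\N_0^N$ and $p'\in\mathcal P\setminus\{p\}$. Let $j$ be the least element of the symmetric difference of $I(p)$ and $I(p')$. Put $s=1$ if $j\in I(p)$, and $s=-1$ otherwise. For some $i$ we have $j=i+N\min\{p_i,p_i'\}$, so $j\le\min\{\ell(p),\ell(p')\}$ and $\delta_{p'}\le\gamma^{j+1}$. Bounding the terms with index greater than $j$ by a geometric series gives, for every $z$,
\begin{equation}\label{key}
\varphi_{p'}(X_p+z)-F_p\ge sH\gamma^j+\sigma(z+s\gamma^jd_j)-C\gamma^{j+1}.
\end{equation}
For $z=0$ and small $\gamma$, \eqref{gap} shows that the right side is at least $\gamma^{\ell(p)}/2$, uniformly in $p'$. So $f=\varphi_p$ near $X_p$. Since $\delta_p>0$,
\begin{equation}\label{node}
f(X_p)=F_p,\qquad\nabla f(X_p)=a.
\end{equation}

\emph{Step 4: the line search.} Suppose that $x_k=X_p$ with $p\in\N_0^N$. By Step 1, almost surely $g_k\in\mathcal G$. Let $d_i$, with $1\le i\le N$, be its direction, and put $l_*=i+Np_i$. Consider a trial step $z=\gamma^ld_i$ with $0\le l<l_*$. We bound $\varphi_{p'}(X_p+z)-F_p$ from below for every $p'$.
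\begin{itemize}
\item If $p'\ne p$ and $j<l$, then \eqref{key} and the first inequality in \eqref{gap} give $\gamma^j(1-C\gamma)$.
\item If $p'\ne p$ and $j=l$, the second inequality in \eqref{gap} gives $\gamma^l(1-C\gamma)$. Its exception does not arise, because $d_j=d_i$ and $1\le j<l_*$ imply $j\in I(p)$.
\item If $p'\ne p$ and $j>l$, then \eqref{key} gives $\gamma^l(\sigma(d_i)-C\gamma)$. The same bound holds for $p'=p$, since $\delta_p\le\gamma^{l+1}$.
\end{itemize}
Since $\mathcal G$ is finite, \eqref{margin} shows that there is $\gamma_0=\gamma_0(n,c)>0$ such that, for $\gamma<\gamma_0$, all these bounds are at least $-c\gamma^l\|g_k\|$. So every trial with $l<l_*$ is rejected.

The trial with $l=l_*$ leads to $X_{p^+}$, where $p^+$ is $p$ with $p_i$ increased by one. By \eqref{node}, it lowers $f$ by $H\gamma^{l_*}>c\gamma^{l_*}\|g_k\|$, and $f$ is differentiable there. Thus $x_{k+1}=X_{p^+}$.

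By induction, almost surely $x_k=X_{p(k)}$ for all $k$, where $p(0)=0$ and $p(k)$ is coordinatewise nondecreasing. So $p(k)$ converges in $\mathcal P$, and $x_k$ converges. The limit is nonstationary by Step 2.
\end{proof}

For $m=1$, $\kappa=0$ and $\K=\emptyset$, the run just described uses only Ideal vectors and a fixed radius. Hence Theorem~\ref{one} becomes false if the random frame is replaced by the standard one.

For the limited line search, small $\gamma$ is not needed. Take $f(x)=\max\{\ip ax,\sigma(x)-\delta\}$, $x_0=0$ and $\nu_0<\eta_n$. If $\delta>0$ is small, \eqref{margin} shows that every permitted trial step is rejected under (a) or (b). So the sample sizes $n$ and $2n$ in Corollary~\ref{limited} are optimal for every $\gamma$.

\subsection{Example 3. The order $m^{-1/2}$ is optimal}

The last example is convex, and it works for all starting points and all line search parameters. It is an analogue, for sampled gradients, of the failure of steepest descent studied in \cite{AO}.

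\begin{theorem}\label{ex3}
Let $c\in(0,1)$, $m+2\le N\le n$ and $\omega=\sqrt{N-m-1}/N$. There is a convex, piecewise linear, $1$-Lipschitz function on which Algorithm~\ref{A1}, for every choice of its other inputs, almost surely converges to a point $\bar x$ with
\[
\dist(0,\partial f(\bar x))\ge c\omega/8.
\]
If $\nu_0\le\omega$, it makes no reduction.
\end{theorem}
\begin{proof}
Let $e=e_1+\dots+e_N$, $\alpha=c\omega\sqrt N/8\le1/8$, $\beta=(1-\alpha)/N$ and $w=\alpha e/N$. Then $\|w\|=c\omega/8$. Define
\[
f(x)=\max_{i\le N}\ip{e_i-\beta e}{x}.
\]
The gradients $e_i-\beta e$ have norm at most 1, and their inner product with $w$ is $\|w\|^2$. Hence $\dist(0,\partial f(x))\ge\|w\|$ for every $x$.

A set $T_k$ contains $s\le m+1$ distinct gradients. By symmetry,
\[
\|\gs(T_k)\|^2=\frac1s-\frac1N+\|w\|^2>\omega^2,
\]
which proves the assertion about reductions. At least $N-m-1$ coordinates of $\gI(T_k)$ equal $-\beta$, so $\|\gI(T_k)\|\ge\omega/2$. The function
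\[
h(x)=f(x)-\ip wx=\max_{i\le N}\ip{e_i}x-\frac1N\ip ex
\]
is nonnegative, and \eqref{step} gives
\[
h(x_{k+1})-h(x_k)\le-\frac{c\omega}2t_k+2\|w\|t_k=-\frac{c\omega}4t_k.
\]
Thus $\sum_kt_k<\infty$, and the iterates converge.
\end{proof}

For $n\ge2m+2$, the choice $N=2m+2$ gives $\omega=1/(2\sqrt{m+1})$. So, for fixed $c$, both \eqref{bound} and Corollary~\ref{cor} have the best possible dimension-free order in $m$.

\section{Conclusion}\label{s7}

We have shown that the convergence theorem for GSI requires a safeguard. With it, $2n$ samples suffice, and $n$ samples suffice if the QP is solved on a prescribed infinite set of iterations, as in GS. These are the smallest sample sizes that work for all objectives and all admissible parameters. Smaller samples still give GS a dimension-free guarantee of optimal order, and in a random frame the Ideal direction needs only one sample.

The results are asymptotic. The good events in our proofs may have very small probability, so we claim no iteration bound or practical speedup, and Algorithm~\ref{A2} provides no stopping test. Theorem~\ref{ex2} uses a small backtracking factor and, in part (b), a small safeguard. We have not determined the exact threshold for every individual pair $(\gamma,\kappa)$.

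\end{document}
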